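\documentclass[a4paper]{article}
\usepackage{times,amssymb,amsmath,amsthm,algorithm,algpseudocode,fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{conjecture}{Conjecture}

\title{Gradient Calls Are Samples:\\ A Computational Gap for Sparse $M$-estimators with Expensive Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When gradients are expensive, one would like to fit an $s$-sparse model with about $s$ gradient calls, whatever the dimension and the conditioning. We show that, for quadratic losses which a sparse vector nearly fits, this optimization problem is equivalent to a statistical one. Any method that makes $T$ adaptive gradient calls yields an estimator for sparse linear regression with an unknown Gaussian design that uses $O(T)$ samples, and conversely. Both reductions are unconditional and run in polynomial time. They change the condition number and the accuracy only polynomially, and they apply to any structure in place of sparsity. As a consequence, $3s+1$ gradient calls suffice with unlimited computation, while polynomial-time methods need $s^{2-o(1)}$ calls under a known conjecture on sparse PCA with a negative spike. The hard objectives are strongly convex quadratics on which conjugate gradient, which ignores sparsity, is optimal up to a constant among polynomial-time methods. The bound extends to numerically stable solvers for the Lasso and for $\ell_1$-regularized logistic regression with exactly sparse solutions.
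\end{abstract}

\section{Introduction}

Sparse statistical models are commonly fitted by solving
\begin{equation}\label{obj}
\min_{w\in\R^d} f(w):=\ell(w)+\lambda\|w\|_1
\end{equation}
with a smooth convex loss $\ell$. Zhong, Yen, Dhillon and Ravikumar \cite{zhong} studied the \emph{computationally intensive} case, in which evaluating $\ell$ and $\nabla\ell$ dominates all other work. Their main example is the Conditional Random Field (CRF), where every evaluation runs an inference algorithm. They combined a proximal quasi-Newton method with shrinking, so as to benefit from both superlinear convergence and sparsity.

Their superlinear guarantee is asymptotic. The explicit bounds found later for classical quasi-Newton methods become superlinear after roughly $d\log\kappa$ iterations, where $\kappa$ is the condition number \cite{rn}. Cutting-plane methods also need about $d$ calls, up to logarithms \cite{vaidya}. In one experiment of \cite{zhong}, $d$ exceeds $10^8$ and the solution has $s=4301$ non-zeros. Dimension-free bounds exist, but they are polynomial in a restricted condition number \cite{anw,linxiao} or in the inverse accuracy \cite{ouyang,mbgm,loginov}. Can an efficient method replace $d$ by $s$ without paying for either?

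The usual theory of lower bounds \cite{ny} cannot settle this question, because it allows unlimited computation between calls. On the problems considered here, $3s+1$ calls followed by an exhaustive search are enough. The usual hardness reductions do not apply either. The objective is convex, so a reduction that can write it down can also minimize it.

Our reduction never writes the objective down. It answers the optimizer's queries using a few statistical samples. The answers are statistically indistinguishable from those of a strongly convex quadratic that the reduction does not know.

This gives two results. (a) We prove that gradient calls and Gaussian samples are the same resource up to a constant factor. In particular, adaptivity gives no advantage to methods whose guarantees are insensitive to polynomial changes in conditioning and accuracy. (b) Assuming the negative-spike conjecture of \cite{latents}, we answer the question above in the negative: polynomial-time methods need $s^{2-o(1)}$ calls. To our knowledge, this is the first separation between the gradient complexity of efficient and of unrestricted algorithms for sparse convex minimization.

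\section{Simulating a Gradient Oracle from Samples}

Let $D=d+1$. A positive semidefinite matrix $M\in\R^{D\times D}$ with upper-left $d\times d$ block $A$ defines the quadratic
\[
R_M(w)=\begin{pmatrix}w\\-1\end{pmatrix}^{T}M\begin{pmatrix}w\\-1\end{pmatrix}.
\]
If $A\succ0$ and $w^*$ is the minimizer, then $R_M(w)=R_M(w^*)+\|w-w^*\|_A^2$, where $\|v\|_A^2=v^TAv$.

\subsection{Two ways to access a quadratic}

An \emph{optimizer} chooses points $w$ adaptively and receives the exact value and gradient of $\ell=R_M/2$. Both are determined by the single product $M(w^T,-1)^T$. Our lower bounds allow an arbitrary product with $M$ at each call, so they also cover line searches and Hessian-vector products.

A \emph{learner} receives independent samples $(x,y)\sim N(0,M)$ with $x\in\R^d$. Then $R_M(w)=\mathbb{E}(x^Tw-y)^2$ is its prediction risk. The learner does not know the covariance $A$.

Both may be randomized, and neither has to return a sparse vector. Running time counts operations on real numbers, including the drawing of Gaussian variables.

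\subsection{Construction of the simulator}

Let $X$ have $n\ll d$ samples as its rows. A first attempt is to answer with $X^TX$ and pretend that the matrix is $X^TX+\delta M$ for a tiny $\delta$. An accurate minimizer of the latter has small risk. This attempt fails. When $M=I$, the non-zero eigenvalues of $X^TX$ are clustered, so a few Krylov steps filter them out and expose the missing term. Two changes repair it.

\textbf{Random mixing.} We replace $X$ by $ZX$, where $Z$ is a square Gaussian matrix. With $T\ll n$ products, an algorithm cannot tell whether one row of $Z$ has been deleted. If it has, one combination of the samples is unused and serves as a test point. This prevents the algorithm from finding directions in which the simulated matrix is far smaller than $M$.

\textbf{Linear smoothing.} We add a small cross term that is linear in a second batch of samples. On the span of the queries, adding $\delta M$ then has the same effect as slightly translating this Gaussian batch. Such a translation is nearly undetectable.

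For a budget $T\ge1$ and an error probability $\eta\in(0,1)$, set
\begin{equation}\label{params}
\xi=\frac{\eta}{6},\quad n=\Big\lceil\frac{T}{\xi^2}\Big\rceil,\quad K=\frac{2n^2D}{\xi},\quad \beta=\frac{\xi^2}{n^{3/2}},\quad \gamma=\frac{\xi\beta^2}{K^{3/2}},\quad \delta=2\gamma^2K,\quad \Lambda=\frac{2}{\gamma^2}.
\end{equation}
Thus $\Lambda=16n^{12}D^3\xi^{-13}$ is polynomial in $T$, $d$ and $1/\eta$. We have not optimized the exponents. The matrix $\tilde M$ in Algorithm \ref{alg} need not be positive semidefinite, since only its answers matter.

\begin{algorithm}[h]
\caption{Learning with an optimizer}\label{alg}
\begin{algorithmic}[1]
\Require An optimizer that makes at most $T$ calls, and $2n$ samples from $N(0,M)$.
\Ensure An estimate $\hat w$.
\State Arrange the samples as the rows of $X,X'\in\R^{n\times D}$.
\State Draw $Z\in\R^{n\times n}$ with independent $N(0,1)$ entries and set $V\gets ZX$.
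\State Set $\tilde M\gets\big(V^TV+\gamma(V^TX'+X'^TV)\big)/(2K)$.
\State Run the optimizer, answering each call as if the matrix were $\tilde M$.
\State Return its output, or $0$ if it exceeds its budget of calls or time.
\end{algorithmic}
\end{algorithm}

\section{Complexity Analysis}

The first theorem says that the simulated oracle looks like the exact oracle of a matrix that is spectrally comparable to $M$. It uses no sparsity and no complexity assumption.

\begin{theorem}[Simulation]\label{sim}
For every $M\succeq0$, $T\ge1$ and $\eta\in(0,1)$, there is a random matrix $M'$ with the following properties.
\begin{enumerate}
\item[(i)] It always satisfies $\Lambda^{-1}M\preceq M'\preceq M$, and it is a positive multiple of $M$ plus a matrix of rank at most $2n$.
\item[(ii)] For every algorithm that makes at most $T$ adaptive matrix-vector products, the laws of its output on $M'$ and on $\tilde M$ are within total variation distance $\eta$.
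\end{enumerate}
\end{theorem}

Appendix \ref{app:sim} contains the proof. It compares two Wishart matrices to control the span of the queries, and then constructs the translation of the second batch explicitly.

\begin{definition}[Structured quadratic problem]
Fix a known set $\Theta\subseteq\R^d$. Let $\mM(\kappa,\zeta)$ consist of the matrices $M\succeq0$ such that
\[
\kappa^{-1}I\preceq A\preceq I\qquad\text{and}\qquad R_M(\theta)\le\zeta\ \text{ for some }\theta\in\Theta .
\]
Problem $\mP(\kappa,\zeta,\epsilon)$ asks, for an unknown $M\in\mM(\kappa,\zeta)$, for a vector $\hat w\in\R^d$ with $R_M(\hat w)\le\epsilon$.
\end{definition}

The minimizer is within $\sqrt{\kappa\zeta}$ of $\Theta$, and it belongs to $\Theta$ when $\zeta=0$. The set $\Theta$ may describe sparse vectors, group-sparse vectors, low-rank matrices or any other structure.

\begin{theorem}[Gradient calls are samples]\label{equiv}
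The following hold for every $\Theta$, with polynomial overhead in running time.
\begin{enumerate}
\item[(a)] An optimizer that solves $\mP(\Lambda\kappa,\zeta,\epsilon)$ with $T$ calls and probability $p$ gives a learner that solves $\mP(\kappa,\zeta,\Lambda\epsilon)$ with $2\lceil36T/\eta^2\rceil$ samples and probability $p-\eta$.
\item[(b)] A learner that solves $\mP(\kappa^2,\zeta,\epsilon)$ with $m$ samples and probability $p$ gives an optimizer that solves $\mP(\kappa,\zeta,\zeta+\kappa\epsilon)$ with $m+1$ non-adaptive calls and probability $p$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:equiv}. Part (a) follows from Theorem \ref{sim}, and part (b) is elementary. Together they turn any $T$-call method for $\mP(\Lambda\kappa^2,\zeta,\epsilon)$ into a method for $\mP(\kappa,\zeta,\zeta+\kappa\Lambda\epsilon)$ that makes $O(T/\eta^2)$ calls \emph{in a single parallel round}.

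From now on, $\Theta$ is the set of $s$-sparse vectors in the unit ball. A standard compressed sensing argument, also in Appendix \ref{app:equiv}, gives the following benchmark.

\begin{theorem}[Unlimited computation]\label{upper}
Let $2s\le d$. Then $3s+1$ gradient calls and $\binom ds$ least-squares solves suffice to solve $\mP(\kappa,\zeta,14\kappa d^7\zeta)$ with probability at least $1-2/d$.
\end{theorem}

For efficient methods we use the hardness of sparse PCA with a near-critical negative spike. Kelner, Koehler, Meka and Rohatgi \cite{latents} proposed this conjecture and supported it with a lower bound for low-degree tests. Negative spikes were used earlier as a source of hardness in \cite{bkw,dkwb}. We need the following form, read in the same model of computation as the optimizer.

\begin{conjecture}\label{conj}
Fix constants $\tau,c>0$. Let $v\in\R^{k^3}$ have a uniformly random support of size $k$ and independent uniform entries $\pm1/\sqrt k$ on it. Given at most $k^{2-\tau}$ samples, no polynomial-time test distinguishes $N(0,I)$ from $N\big(0,I-(1-k^{-c})vv^T\big)$ with both error probabilities tending to zero as $k\to\infty$.
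\end{conjecture}

\begin{theorem}[Computational gap]\label{gap}
There are absolute constants $a$ and $C$ for which Conjecture \ref{conj} implies the following. Fix $\tau\in(0,1)$ and $c\ge2a+8$. Let $d=(s+1)^3-1$, and let $r=r(s)$ be an efficiently computable integer with $s\le r\le s^{2-\tau}$. No polynomial-time optimizer solves $\mP(d^a,d^{-c},d^{-a})$ with at most $r/C$ calls and probability $2/3$ for all large $s$. This remains true if $A$ is promised to be a multiple of the identity plus a matrix of rank at most $r$.
\end{theorem}

The proof, in Appendix \ref{app:gap}, regresses each coordinate on the others using Algorithm \ref{alg}. Under the promise, $A$ has at most $r+1$ distinct eigenvalues, so conjugate gradient finds $w^*$ with $r+2$ calls. For $s\le r\le s^{2-\tau}$ we therefore obtain:
\begin{center}
\begin{tabular}{|l|c|}
\hline
Computation between calls & Gradient calls\\ \hline
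Unlimited & at most $3s+1$\\ \hline
Polynomial time (under Conjecture \ref{conj}) & between $r/C$ and $r+2$\\ \hline
\end{tabular}
\end{center}

Theorem \ref{gap} also limits how early superlinear convergence can begin. Under the conjecture, no polynomial-time method can guarantee
\[
R_M(w_t)\le\mathrm{poly}(d,\kappa)\,\big[(t_0/t)^{t/2}+\zeta\big]\quad\text{after $t$ calls, with } t_0=s^{2-\tau}\,\mathrm{polylog}(d\kappa).
\]
Indeed, such a method would solve the problem of Theorem \ref{gap}, for $c$ large enough, after $O(t_0+\log d)$ calls.

\section{Application to the Lasso and CRFs with $\ell_1$ Penalty}

Theorem \ref{gap} applies directly to the Lasso with an exact oracle and a small penalty. Take $\ell=R_M/2$, $\zeta\le\epsilon/4$ and $\lambda\le\epsilon/(4\sqrt s)$. Every $(\epsilon/8)$-minimizer $\hat w$ of \eqref{obj} then satisfies
\[
R_M(\hat w)\le2f(\hat w)\le\zeta+2\lambda\sqrt s+\epsilon/4\le\epsilon .
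\]

Those solutions are only approximately sparse. We can make them exactly sparse if the method tolerates rounding errors. Call a method \emph{stable} on a class of problems if, for some constant $c_0$, its queries and output have norm at most $d^{c_0}$, and its guarantee survives errors of size $d^{-c_0}$ in the values and gradients.

\begin{theorem}\label{app}
Assume Conjecture \ref{conj}, fix $\tau\in(0,1)$, and take $a$ and $d$ from Theorem \ref{gap}. On each of the following classes, no stable polynomial-time method finds a $(d^{-a}/8)$-minimizer of \eqref{obj} with $s^{2-\tau}$ calls and probability $2/3$ for all large $s$.
\begin{enumerate}
\item[(i)] The penalty $\lambda>0$ is prescribed arbitrarily, $\ell$ is a convex quadratic on $\R^{2d}$ with $\nabla^2\ell\preceq2I$, and $f$ has an $s$-sparse minimizer in the unit ball.
\item[(ii)] The penalty is part of the input, $\ell$ is a quadratic with $d^{-a}I\preceq\nabla^2\ell\preceq I$, and the unique minimizer of $f$ lies in $\Theta$.
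\item[(iii)] The penalty is part of the input, $\ell$ is a weighted logistic loss with fractional labels and $\nabla^2\ell\preceq I$, and $f$ has a unique minimizer, which lies in $\Theta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:l1}. In (ii) and (iii), the hard instances have a penalty smaller than the rounding error. Logistic regression is a CRF with one binary label, so (iii) bounds the number of inference calls made by CRF trainers that see the data only through values and gradients.

\section{Related Work}

\textbf{Sparsity-aware solvers.} Gradient and homotopy methods converge linearly under restricted strong convexity \cite{anw,linxiao}. Without it, error $O(T^{-3})$ was recently obtained for Euclidean-smooth objectives on the $\ell_1$ ball, up to logarithmic factors \cite{ouyang,mbgm,loginov}. Theorem \ref{gap} shows that an efficient method cannot trade these polynomial dependences for a subquadratic dependence on $s$.

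\textbf{Oracle lower bounds.} Braverman, Hazan, Simchowitz and Woodworth \cite{bhsw} used Wishart matrices to prove that linear regression needs $\Omega(d)$ gradient calls. The conditioning step in Lemma \ref{wishart} is theirs. Sharp matrix-vector lower bounds for linear systems appear in \cite{dem,shamir}. These arguments are information-theoretic, so by Theorem \ref{upper} they cannot exceed $3s+1$ on our problem. Other separations restrict the memory of the optimizer \cite{msv} or its proximal oracle \cite{garber}. We restrict only its running time.

\textbf{Sparse regression.} Statistical-computational gaps for sparse PCA were established in \cite{br}. The results of \cite{zwj,lmw} concern algorithms that must return sparse vectors. Quadratic gaps in the sample size for unrestricted outputs appear in \cite{latents,bdt}, and our step from a negative spike to regression follows \cite{latents}. These sample bounds do not by themselves bound gradient calls, because one call is adaptive and aggregates the whole data set. Theorem \ref{sim} closes this gap. Its unused test point adapts the leave-one-out argument of algorithmic stability \cite{be}.

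\textbf{What is not settled here.} The gap is conditional, and the equivalence concerns quadratics that a structured vector nearly fits. We do not determine whether $\mathrm{poly}(s,\log d)$ calls suffice in polynomial time. By Theorem \ref{equiv}, for inverse-polynomial parameters this is the sample complexity question for ill-conditioned sparse regression studied in \cite{precond,adapt}. Any stronger lower bound or better algorithm for that problem transfers to gradient methods.

\newpage
{\Large\textbf{APPENDIX}}
\appendix

\section{Simulation Proof}\label{app:sim}

We first remove $M$ by a change of coordinates. We then show that the queries stay away from the kernel of the mixed samples, and use this to hide the term $\delta M$.

A Gaussian matrix always has independent $N(0,1)$ entries. We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and the bound $\Pr(|N(0,1)|\le t)\le t$. If $H$ has full column rank and $h_i$ is the distance from its $i$-th column to the span of the others, then
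\begin{equation}\label{negmoment}
\smin(H)^{-2}\le\operatorname{tr}\big((H^TH)^{-1}\big)=\sum_ih_i^{-2}.
\end{equation}

\subsection{Representing the problem in whitened coordinates}

Write $X=GM^{1/2}$ and $X'=FM^{1/2}$, where $G,F\in\R^{n\times D}$ are Gaussian and $G,F,Z$ are independent. This representation is valid for singular $M$ too. Define
\begin{equation}\label{W}
B=ZG,\qquad W=B^TB+\gamma(B^TF+F^TB).
\end{equation}
Then $\tilde M=M^{1/2}WM^{1/2}/(2K)$. For fixed $M$, a product with $M^{1/2}WM^{1/2}$ can be computed from one product with $W$. It therefore suffices to study algorithms that query $W$ or $W+\delta I$.

We fix the algorithm's random choices. By Gram--Schmidt, we may assume that it makes $\min\{T,D\}$ orthonormal queries, since the answer in the span of earlier queries is already known. Let $Q$ have these queries as its columns.

\subsection{Deleting one row is undetectable}

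\begin{lemma}\label{wishart}
Let $n\ge4$ and $m\le\min\{n/2,N\}$. Let $J=H^TH$ with $H\in\R^{p\times N}$ Gaussian. For any deterministic algorithm that makes $m$ adaptive products with $J$, the laws of its transcript for $p=n$ and for $p=n-1$ are within total variation distance $\sqrt{m/(2n)}$.
\end{lemma}

\begin{proof}
Take the queries to be orthonormal, and let $q$ be the first. Write $Hq=\rho u$ with $\|u\|=1$, so that $\rho^2\sim\chi^2_p$. Set
\[
g=(I-qq^T)H^Tu,\qquad H_1=(I-uu^T)H(I-qq^T).
\]
Given $(\rho,u)$, the vector $g$ is standard Gaussian on $q^\perp$, and $H_1$ is an independent Gaussian map from $q^\perp$ to $u^\perp$. Moreover,
\[
J=(\rho q+g)(\rho q+g)^T+H_1^TH_1 .
\]
The first answer, $\rho(\rho q+g)$, reveals exactly $\rho$ and $g$. The later queries amount to queries to $H_1^TH_1$, which is an independent Wishart matrix on $q^\perp$ with $p-1$ degrees of freedom.

By induction, the transcript is a function of independent variables $\chi^2_p,\dots,\chi^2_{p-m+1}$ and of independent Gaussian vectors. Neither the function nor the law of those vectors depends on $p$.

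The divergence $\mathrm{KL}(\chi^2_j\,\|\,\chi^2_{j-1})$ is the Bregman divergence of $\log\Gamma$ between $(j-1)/2$ and $j/2$. For $x\ge1$ we have $(\log\Gamma)''(x)\le1/x+1/x^2\le2/x$. Here $(j-1)/2\ge n/4$, so each divergence is at most $\frac18\cdot\frac8n=\frac1n$. Summing over the $m$ variables and applying Pinsker's inequality gives the claim.
\end{proof}

\begin{lemma}[The queries avoid the kernel]\label{kernel}
When the algorithm is run on $W$, we have $\Pr\big(\smin(BQ)<\beta\big)\le3\xi$.
\end{lemma}

\begin{proof}
Consider two experiments, indexed by $p\in\{n,n-1\}$. In both, $G$ is $n\times D$. The matrix $Z$ is $p\times n$, the matrix $F$ is $p\times D$, and $B,W$ are given by \eqref{W}. The case $p=n$ is the one in the statement.

Let $q$ minimize $\|Bq\|$ over the unit vectors in the range of $Q$. We choose it as a measurable function of $Q$ and $Q^TB^TBQ$. Let $E$ be the event $\|Gq\|\le\xi$.

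Suppose first that $p=n-1$. Let $\nu$ be a unit vector in the kernel of $Z$, chosen as a function of $Z$. Since $B=Z(I-\nu\nu^T)G$, the vector $G^T\nu$ is standard Gaussian and independent of $(Z,B,F)$. The whole run, and hence $q$, is a function of $(B,F)$. Therefore $\nu^TGq\sim N(0,1)$. As $\|Gq\|\ge|\nu^TGq|$, we get $\Pr(E)\le\xi$.

To compare the experiments, condition on $G$ and put $J=[Z\ \,F]^T[Z\ \,F]$. For a query $q_t$, the two products
\[
J\begin{pmatrix}Gq_t\\0\end{pmatrix}=\begin{pmatrix}Z^TBq_t\\F^TBq_t\end{pmatrix},\qquad
J\begin{pmatrix}0\\q_t\end{pmatrix}=\begin{pmatrix}Z^TFq_t\\F^TFq_t\end{pmatrix}
\]
determine both $Wq_t$ and $B^TBq_t$, because $B^T=G^TZ^T$. Thus $E$ is decided by at most $2T$ adaptive products with $J$, using the same procedure in both experiments. Since $n\ge36T$, Lemma \ref{wishart} applies. For $p=n$ it gives $\Pr(E)\le\xi+\sqrt{T/n}\le2\xi$.

Finally, let $p=n$. The distance from each column of $Z$ to the span of the others is distributed as $|N(0,1)|$. With probability at least $1-\xi$, all these distances exceed $\xi/n$, and then $\smin(Z)\ge\xi n^{-3/2}$ by \eqref{negmoment}. If this holds and $E$ fails, then
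\[
\smin(BQ)=\|ZGq\|\ge\smin(Z)\,\|Gq\|\ge\beta.\qedhere
\]
\end{proof}

\subsection{Hiding a multiple of the identity}

\begin{lemma}[Adaptive Gaussian shift]\label{shift}
Let $F$ be a standard Gaussian vector. A procedure makes a bounded number of observations, choosing each pair $(\phi_j,c_j)$ as a function of the earlier observations. It observes $\langle\phi_j,F\rangle$ under $P_0$ and $\langle\phi_j,F\rangle+c_j$ under $P_1$. Suppose that for every transcript there is a vector $\Delta$ with $\|\Delta\|\le b$ and $\langle\phi_j,\Delta\rangle=c_j$ for all $j$. Then $\mathrm{TV}(P_0,P_1)\le b/2$.
\end{lemma}

\begin{proof}
If $\phi_j$ is a linear combination of earlier vectors, the existence of $\Delta$ shows that $c_j$ is the same combination of earlier shifts. The observation is then the same function of the past under both laws, and we discard it.

Apply Gram--Schmidt to the remaining $\phi_j$ to get orthonormal vectors $\psi_j$. Apply the same linear operations to the observations and to the shifts, and call the new shifts $c_j'$. Both $\psi_j$ and $c'_j$ are determined by the past. Given the past, the $j$-th new observation is $N(0,1)$ under $P_0$ and $N(c_j',1)$ under $P_1$.

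On every transcript, $c_j'=\langle\psi_j,\Delta\rangle$, so Bessel's inequality gives $\sum_j(c_j')^2\le b^2$. The chain rule yields $\mathrm{KL}(P_0\|P_1)\le b^2/2$, and Pinsker's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{hide}
The laws of the transcripts on $W$ and on $W+\delta I$ are within total variation distance $5\xi$.
\end{lemma}

\begin{proof}
Since $\mathbb{E}\|B\|_F^2=n^2D$, we have $\|B\|_F^2\le K$ with probability at least $1-\xi$. Condition on such a $B$. Stop the algorithm just before any query that would make $\smin(BQ_t)<\beta$, where $Q_t$ holds the first $t$ queries.

After subtracting the known vector $B^TBq_t$, the answer to $q_t$ is $\gamma(B^TF+F^TB)q_t$, either without or with the shift $\delta q_t$. Its coordinates are observations of the form in Lemma \ref{shift}.

Let $Q_t$ hold all the queries of a stopped transcript, and define
\[
Y=BQ_t(Q_t^TB^TBQ_t)^{-1},\qquad U=B^TY,\qquad \Delta=\frac{\delta}{\gamma}\,Y\Big(Q_t-\frac12U\Big)^T.
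\]
Then $U^TQ_t=I$ and $(Q_t-\frac12U)^TQ_t=\frac12I$. Hence
\[
\gamma(B^T\Delta+\Delta^TB)Q_t=\delta\Big(\frac12U+Q_t-\frac12U\Big)=\delta Q_t ,
\]
so $\Delta$ produces all the shifts at once. We also have $\|Y\|\le1/\beta$ and
\[
\Big\|Q_t-\frac12U\Big\|_F\le\sqrt T+\frac{\sqrt K}{2\beta}\le\frac{\sqrt K}{\beta}.
\]
By \eqref{params}, $\|\Delta\|_F\le2\gamma K^{3/2}/\beta^2=2\xi$. Lemma \ref{shift} shows that the stopped transcripts are within distance $\xi$.

Removing the stopping rule adds at most the probability of an early stop in the run on $W$. Averaged over $B$, this probability is at most $3\xi$ by Lemma \ref{kernel}. The total is $\xi+\xi+3\xi$.
\end{proof}

\subsection{Proof of Theorem \ref{sim}}

\begin{proof}
Let $E_0$ be the event $\|B\|_F^2+\|F\|_F^2\le K$. By Markov's inequality, $\Pr(E_0)\ge1-\xi$. Define
\[
M'=\frac{1}{2K}M^{1/2}(W+\delta I)M^{1/2}\ \text{ on }E_0,\qquad M'=M\ \text{ otherwise}.
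\]
On $E_0$, the identity $W=(B+\gamma F)^T(B+\gamma F)-\gamma^2F^TF$ gives $W+\delta I\succeq\gamma^2KI$. Also,
\[
\|W+\delta I\|\le K(1+2\gamma+2\gamma^2)\le2K .
\]
Thus $(\gamma^2/2)M\preceq M'\preceq M$. The range of $W$ lies in the span of the rows of $B$ and $F$, so its rank is at most $2n$. This proves (i).

Lemma \ref{hide}, together with the change made outside $E_0$, bounds the distance in (ii) by $6\xi=\eta$. This holds for each value of the algorithm's random choices, and hence on average over them.
\end{proof}

\section{Proofs of Theorems \ref{equiv} and \ref{upper}}\label{app:equiv}

\begin{proof}[Proof of Theorem \ref{equiv}]
(a) Let $M\in\mM(\kappa,\zeta)$. By Theorem \ref{sim}(i), every realization of $M'$ lies in $\mM(\Lambda\kappa,\zeta)$ and satisfies $R_M\le\Lambda R_{M'}$. Run on $M'$, the optimizer therefore returns $\hat w$ with $R_M(\hat w)\le\Lambda\epsilon$ with probability at least $p$. This event depends only on the output. By Theorem \ref{sim}(ii), it has probability at least $p-\eta$ in Algorithm \ref{alg}.

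(b) Query the origin and independent points $g_1,\dots,g_m\sim N(0,I_d)$. Since $\nabla\ell(w)=A(w-w^*)$, we can form
\begin{equation}\label{samples}
x_i=\nabla\ell(g_i)-\nabla\ell(0)=Ag_i,\qquad y_i=-g_i^T\nabla\ell(0)=x_i^Tw^*.
\end{equation}
These are independent samples from $N(0,\hat M)$, where $\hat M$ has upper-left block $A^2$ and $R_{\hat M}(w)=\|A(w-w^*)\|^2$. From $\kappa^{-1}I\preceq A\preceq I$ and $0\le R_M(w^*)\le\zeta$, we get
\[
R_{\hat M}\le R_M\le\zeta+\kappa R_{\hat M}.
\]
Hence $\hat M\in\mM(\kappa^2,\zeta)$, and a successful output of the learner satisfies $R_M(\hat w)\le\zeta+\kappa\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Form the samples \eqref{samples} with $m=3s$, and let $H$ have rows $g_i^T$. Let $\hat w$ minimize $\sum_i(x_i^Tw-y_i)^2=\|HA(w-w^*)\|^2$ over all $s$-sparse vectors. Take $\theta\in\Theta$ with $R_M(\theta)\le\zeta$, so that $\|A(\theta-w^*)\|^2\le\zeta$. By Markov's inequality, with probability at least $1-1/d$,
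\[
\|HA(\hat w-\theta)\|^2\le4\|HA(\theta-w^*)\|^2\le12sd\,\zeta .
\]

For a set $S$ of $2s$ coordinates, the restriction of $H$ to $A\R^S$ is a $3s\times2s$ Gaussian matrix in any fixed orthonormal basis. Each of its column distances in \eqref{negmoment} is distributed as $\chi_{s+1}$, and is below $d^{-2}$ with probability at most $d^{-2(s+1)}$. There are at most $2s\,d^{2s}\le d^{2s+1}$ such distances. So with probability at least $1-1/d$, all the restrictions satisfy $\smin^{-2}\le2sd^4\le d^5$.

On both events, $\|A(\hat w-\theta)\|^2\le6d^7\zeta$. Therefore
\[
R_M(\hat w)\le2R_M(\theta)+2\|\hat w-\theta\|_A^2\le2\zeta+12\kappa d^7\zeta\le14\kappa d^7\zeta.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{gap}}\label{app:gap}

\begin{proof}
Take $\eta=1/6$, so that $2n=2592T$, and set $C=2593$. There is an absolute constant $a_0$ such that $\Lambda\le d^{a_0}$ whenever $T\le d$ and $d\ge2$. Set $a=a_0+6$.

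Suppose that an optimizer as in the statement exists, and let $T=\lfloor r/C\rfloor$. Put $k=s+1$, so that $D=k^3$. We construct a test that contradicts Conjecture \ref{conj} with the constants $\tau/2$ and $3c$.

\textbf{The test.} Split the observations $z\in\R^D$ into $\lceil\log_2k\rceil$ batches of size $2n$ and one held-out observation. For large $k$ this uses at most $k^{2-\tau/2}$ observations. For each coordinate $i$, write $x=z_{-i}$ and $y=z_i/\sqrt k$, and run Algorithm \ref{alg} on each batch. Declare a spike if some output $\hat w$ satisfies $|x^T\hat w-y|\le d^{-2}$ on the held-out observation. The test runs in polynomial time.

\textbf{Without a spike.} Given $\hat w$, the held-out residual is centered Gaussian with variance $\|\hat w\|^2+1/k\ge1/k$. Each output passes with probability at most $\sqrt k\,d^{-2}$. There are $D\lceil\log_2k\rceil$ outputs, so the probability of a false alarm tends to zero.

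\textbf{With a spike.} Condition on $v$ and fix $i$ in its support. Let $M$ be the covariance of $(x,y)$. Its upper-left block is
\[
A=I-(1-k^{-3c})\,v_{-i}v_{-i}^T .
\]
Since $\|v_{-i}\|^2=1-1/k$, we have $k^{-1}I\preceq A\preceq I$. The vector $\theta=-v_{-i}/(\sqrt k\,v_i)$ belongs to $\Theta$, and $x^T\theta-y=\pm v^Tz$. Hence $R_M(\theta)=k^{-3c}\le d^{-c}$.

By Theorem \ref{sim}(i), every realization of $M'$ lies in $\mM(\Lambda k,d^{-c})\subseteq\mM(d^a,d^{-c})$. Its upper-left block is a multiple of the identity plus a matrix of rank at most $2n+1\le r$. The optimizer's guarantee thus applies to $M'$.

As in the proof of Theorem \ref{equiv}(a), each batch yields $R_M(\hat w)\le\Lambda d^{-a}\le d^{-6}$ with probability at least $2/3-1/6=1/2$. The batches are independent, so one of them succeeds with probability at least $1-1/k$. By Markov's inequality, the first successful output fails the held-out check with probability at most $d^{-6}/d^{-4}=d^{-2}$.

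Both error probabilities tend to zero, which is the required contradiction.
\end{proof}

\section{Proof of Theorem \ref{app}}\label{app:l1}

\begin{proof}
From a stable method we build an optimizer for $\mP(d^a,\zeta,d^{-a})$ that makes at most one more call. Here $\zeta=d^{-c}$, and $c$ is a sufficiently large constant depending on $a$ and $c_0$. This contradicts Theorem \ref{gap} with $r=\lfloor s^{2-\tau/2}\rfloor$.

Given $M\in\mM(d^a,\zeta)$, take $\theta\in\Theta$ with $R_M(\theta)\le\zeta$, and let $\ell_0(w)=\frac12\|w-\theta\|_A^2$. The function $R_M/2-\ell_0$ is affine. Its value at $\theta$ lies in $[0,\zeta/2]$, and its gradient $A(\theta-w^*)$ has norm at most $\sqrt\zeta$. For large $c$, the oracle for $R_M/2$ therefore approximates that of $\ell_0$ to within $d^{-c_0}/10$ on the ball of radius $2d^{c_0}$. Moreover, $R_M\le2\zeta+4\ell_0$. It thus suffices to find $\hat w$ with $\ell_0(\hat w)\le d^{-a}/6$.

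\textbf{(i)} For $u,v\in\R^d$, let $\ell(u,v)=\ell_0(u-v)-\lambda\mathbf 1^T(u+v)$. One call simulates its oracle within the allowed error. We have $f(u,v)\ge\ell_0(u-v)\ge0$, and $f$ vanishes at the $s$-sparse point formed by the positive and negative parts of $\theta$. So $\hat w=\hat u-\hat v$ is as required.

\textbf{(ii)} Let $\lambda=\sqrt{\zeta/s}$ and $\ell_1(w)=\ell_0(w)-\lambda\sgn(\theta)^Tw$. The added term has gradient norm at most $\sqrt\zeta$, so the oracle for $R_M/2$ is admissible for $\ell_1$. The objective satisfies $f\ge\ell_0$ and $f(\theta)=0$. Hence $\theta$ is its unique minimizer, and the method's output is as required.

\textbf{(iii)} Keep this $\lambda$, and let $\varphi_1^T,\dots,\varphi_d^T$ be the rows of $A^{1/2}$. For $\alpha>0$, define
\[
\ell^{\alpha}(w)=\frac4{\alpha^2}\sum_{j=1}^d\Big[\log\frac{1+e^{\alpha\varphi_j^Tw}}2-p_j\,\alpha\varphi_j^Tw\Big],\qquad
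p_j=\frac1{1+e^{-\alpha\varphi_j^T\theta}}+\frac{\alpha\lambda}4\big(A^{-1/2}\sgn\theta\big)_j .
\]
For small $\alpha$, all $p_j$ lie in $(0,1)$. Then $\ell^\alpha$ is a weighted logistic loss with features $\alpha\varphi_j$ and labels $p_j$, normalized to vanish at the origin. It satisfies $0\prec\nabla^2\ell^\alpha\preceq A$ and $\nabla\ell^\alpha(\theta)=-\lambda\sgn\theta$. So $\theta$ is the unique minimizer of $f$.

By Taylor expansion, $\ell^\alpha$ and its gradient converge to $\ell_1-\ell_1(0)$ and its gradient, uniformly on bounded sets, as $\alpha\to0$. Fix a sufficiently small $\alpha$. After one extra call at the origin, the oracle for $R_M/2$ simulates that of $\ell^\alpha$ within the allowed error. A $(d^{-a}/8)$-minimizer of norm at most $d^{c_0}$ then has $\ell_0(\hat w)\le d^{-a}/6$.
\end{proof}

\end{document}
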